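\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[text={440pt,610pt},centering]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\CM}{\operatorname{CM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mHR}{m^{\mathrm{HR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title[A classification of modular functions]{A classification of modular functions for H\"usler--Reiss distributions}
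\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Devriendt, Echave-Sustaeta Rodr\'iguez and R\"ottger found two functions of a H\"usler--Reiss distribution, $\mHR$ and $\sigma^2$, that satisfy a modularity relation under extremal conditional independence. We determine all continuous, permutation-invariant functions that have this property in every dimension. Each is, in a unique way, a linear combination of $1$, $\mHR$ and $\sigma^2$ plus an edge sum $-\sum_{i<j}\Theta_{ij}k(\Gamma_{ij})$, where $\Gamma$ is the variogram and $\Theta$ the precision matrix. It follows that, up to trivial changes, $\mHR$ is the only function whose modularity is equivalent to extremal conditional independence. This remains true if modularity is required to imply conditional independence only for totally positive distributions. The function $\sigma^2$ is characterized by boundedness on the dilates of the H\"usler--Reiss elliptope. The same method gives the corresponding classification for Gaussian distributions.
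\end{abstract}
\maketitle

\section{Introduction}

Joint extremes of many variables are observed rarely, so models for them are usually assembled from low-dimensional parts. The extremal conditional independence of \citet{EH} says when a multivariate Pareto distribution can be assembled from two overlapping margins. The standard parametric family in this theory is that of \citet{HR}. It is described by a variogram matrix $\Gamma$, or by a precision matrix $\Theta$ whose zeros are conditional independence statements \citep{HES}.

For ordinary random vectors, all conditional independence statements can be read from one set function, the multiinformation, provided it is finite \citep{Stu}. \citet{DER} looked for such functions in the H\"usler--Reiss family. They studied the modularity relation
\begin{equation}\label{eq:mod}
F(ABC)+F(C)=F(AC)+F(BC),
\end{equation}
where $F(I)$ is computed from the margin indexed by $I$, and found two functions of rather different origin. For the logarithmic Cayley--Menger determinant $\mHR$, relation \eqref{eq:mod} is equivalent to $\Y_A\perp_e\Y_B\mid\Y_C$. For the resistance radius $\sigma^2$, they proved this equivalence under total positivity (EMTP$_2$) together with positive resistance curvature. This raises the questions of which other functions behave in this way, and whether one of them gives a second criterion without the curvature hypothesis.

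Our main result answers the first question completely. Call $F$ a \emph{Markov valuation} if it is a continuous, permutation-invariant function on variograms of all sizes, and \eqref{eq:mod} holds whenever $\Y_A\perp_e\Y_B\mid\Y_C$. Theorem~\ref{thm:main} states that the Markov valuations are exactly the functions
\[
F(I)=c+\alpha\,\mHR(I)+\beta\,\sigma^2(I)-\sum_{\{i,j\}\subseteq I}\Theta(I)_{ij}\,k(\Gamma_{ij}),
\]
with unique real numbers $c,\alpha,\beta$ and a unique continuous function $k$ on $(0,\infty)$. So there is an infinite-dimensional family of edge sums. Modulo edge sums and constants, the space of Markov valuations has dimension two, and the two functions of \citet{DER} are a basis.

The classification also answers the second question. If modularity of a Markov valuation implies conditional independence for all EMTP$_2$ distributions, then the valuation is a nonzero multiple of $\mHR$ plus an affine function of $|I|$ (Theorem~\ref{thm:unique}). The resistance radius itself is known to be neither submodular nor supermodular on general graphs \citep[Example~5.2]{Wang}. Our result shows that adding edge sums or multiples of $\mHR$ cannot repair this. We also characterize $\sigma^2$ (Proposition~\ref{prop:sigma}) and classify the Markov valuations of Gaussian distributions (Theorem~\ref{thm:gauss}).

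The form of the main theorem, and the word valuation, are borrowed from the classification of additive functionals of convex bodies by \citet{Had}. Other algebraic criteria for extremal conditional independence, in terms of ranks, are given by \citet{ACGR}. Entropy has many axiomatic characterizations, for example by additivity and subadditivity \citep{AFN}. The closest to our setting is due to Vigneaux, who shows that the logarithmic determinant and the dimension span the solutions of the chain rule on Gaussian laws; see \citet[Section~2]{Vig}. The chain rule constrains a function at every distribution and in several coordinate systems. Relation \eqref{eq:mod} involves only coordinate margins, and we impose it only on a null set of parameters. Related functional equations characterize Wishart priors \citep{GH}.

For the proof we view a variogram as a Euclidean simplex and move two disjoint faces within their affine hulls. Auxiliary variables can make the two faces conditionally independent. This forces the mixed second difference of $F$ to be a bilinear form on affine dependencies. We classify the forms that can occur, and then the valuations whose form vanishes.

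\subsection*{Outline}
Section~\ref{sec:prelim} collects facts on H\"usler--Reiss distributions and simplices. Section~\ref{sec:val} introduces Markov valuations and states the classification, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:char} derives the characterizations of $\mHR$ and $\sigma^2$. Section~\ref{sec:gauss} treats Gaussian distributions.

\subsection*{Notation}
Juxtaposition of sets denotes their union, and singletons are written without braces. A \emph{measure} is a finite real combination $\xi=\sum_v\xi_v[v]$ of point masses. A kernel $K$ acts on measures by $K(\xi,\eta)=\sum_{v,w}\xi_v\eta_wK(v,w)$. We write $\Delta_sf(x)=f(x+s)-f(x)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{H\"usler--Reiss distributions and extremal conditional independence}
Let $\cD^d$ be the set of symmetric $d\times d$ matrices with zero diagonal that are negative definite on $\1^\perp$. In particular $\cD^1=\{0\}$. For $\Gamma\in\cD^d$ and a nonempty index set $I$, put
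\[
\CM(\Gamma_{I,I})=\begin{pmatrix}-\Gamma_{I,I}/2&\1\\ \1^\top&0\end{pmatrix},\qquad
\begin{pmatrix}\Theta(I)&\p(I)\\ \p(I)^\top&\sigma^2(I)\end{pmatrix}=\CM(\Gamma_{I,I})^{-1},
\]
and $\mHR(I)=-\frac12\log(-\det\CM(\Gamma_{I,I}))$. The H\"usler--Reiss vector $\Y$ with variogram $\Gamma$ has marginal exponent measure densities $\lambda_I$ given by
\begin{equation}\label{eq:density}
\log\lambda_I(\y)=\mHR(I)-\tfrac12\sigma^2(I)-\tfrac{|I|-1}{2}\log(2\pi)-\p(I)^\top\y-\tfrac12\y^\top\Theta(I)\y .
\end{equation}
For nonempty disjoint $A,B,C$, the statement $\Y_A\perp_e\Y_B\mid\Y_C$ means $\lambda_{ABC}\lambda_C=\lambda_{AC}\lambda_{BC}$. We shorten it to $A\perp_eB\mid C$. It is equivalent to $\Theta(ABC)_{A,B}=0$; see \citet{EH,HES}.

The distribution is EMTP$_2$ when $\Theta_{ij}\le0$ for all $i\ne j$ \citep{REZ}. Then $\Theta$ is the Laplacian of a connected graph with conductances $-\Theta_{ij}$, and $\Gamma$ is its matrix of effective resistances. On a tree, $\Gamma$ is the path metric for the edge lengths $-1/\Theta_{ij}$. The vector $\p$ is called the resistance curvature \citep{Dev}.

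We use the following result of \citet[Theorem~3.5]{DER}: one always has
\begin{equation}\label{eq:DER}
\mHR(ABC)+\mHR(C)\ge\mHR(AC)+\mHR(BC),
\end{equation}
and equality holds exactly when $A\perp_eB\mid C$.

\begin{ex}[Four-cycle]\label{ex:cycle}
Let $\Theta$ be the Laplacian of the cycle with edges $12,23,34,41$ and unit conductances. Then $\Gamma_{ij}=3/4$ on the edges and $\Gamma_{13}=\Gamma_{24}=1$. We have $1\perp_e3\mid24$ and $2\perp_e4\mid13$.
\end{ex}

\subsection{Variograms as simplices}\label{sec:simplex}
Let $\EE=\ell^2$. A \emph{simplex} is a nonempty finite affinely independent subset of $\EE$. Variograms are exactly the matrices $(|v-w|^2)_{v,w\in S}$ of simplices $S$, and the variogram determines $S$ up to an isometry of $\EE$. We therefore identify variables with points.

The following facts are classical \citep{Fie}. Fix $o\in S$ and let $G$ be the Gram matrix of the vectors $v-o$, $v\ne o$. Then $\Theta(S)$ is obtained from $G^{-1}$ by adding a row and a column so that all row and column sums vanish. Moreover $\mHR(S)=-\frac12\log\det G$, and $\sigma^2(S)$ is the squared circumradius. The circumcentre $z$ solves $\ip{z-o}{v-o}=\frac12|v-o|^2$, so
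\begin{equation}\label{eq:radius}
\sigma^2(S)=\tfrac14\sum_{v,w\in S}\Theta(S)_{vw}\,|v-o|^2|w-o|^2 .
\end{equation}

A \emph{flat} $H$ is a finite-dimensional affine subspace, and a \emph{basis} of $H$ is a simplex with affine hull $H$. Put $\hat v=(v,1)\in\EE\oplus\RR$ and let $\hat H$ be the span of $\{\hat v:v\in H\}$. Direction vectors $e$ are identified with $(e,0)$. If $S$ is a basis of $H$ and $(e_i)$ is an orthonormal basis of the direction space of $H$, the description of $\Theta(S)$ above gives
\begin{equation}\label{eq:tensor}
\sum_{v,w\in S}\Theta(S)_{vw}\,\hat v\otimes\hat w=\sum_ie_i\otimes e_i .
\end{equation}
In particular this tensor depends only on $H$.

Let $AC$ be a simplex, with $A,C$ nonempty and disjoint. The \emph{foot} of $a\in A$ over $C$ is its orthogonal projection $f_a=\sum_{c\in C}w_cc$ onto the affine hull of $C$, where $\sum w_c=1$. Its \emph{residual} is $a-f_a$ and its \emph{height} is $h_a=|a-f_a|$. Put $x^a=[a]-\sum_cw_c[c]$, and let $\Sigma^*$ be the Gram matrix of the residuals. Block inversion of $G$, with $o\in C$, gives
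\begin{equation}\label{eq:block}
\Theta(AC)=\Theta(C)+\sum_{a,a'\in A}\big((\Sigma^*)^{-1}\big)_{aa'}\,x^a(x^{a'})^\top,\qquad
\mHR(AC)=\mHR(C)-\tfrac12\log\det\Sigma^* .
\end{equation}
Here and below, matrices are padded with zeros. Thus $A\perp_eB\mid C$ holds exactly when the residuals of $A$ over $C$ are orthogonal to those of $B$.

\section{Markov valuations}\label{sec:val}

\begin{defi}
An \emph{invariant} is a function $F:\bigsqcup_{d\ge1}\cD^d\to\RR$ that is continuous on each $\cD^d$ and unchanged by permutations of the variables. We write $F(I)=F(\Gamma_{I,I})$ and
\[
\delta_F(A,B\mid C)=F(ABC)+F(C)-F(AC)-F(BC).
\]
An invariant is a \emph{Markov valuation} if $A\perp_eB\mid C$ implies $\delta_F(A,B\mid C)=0$, for every variogram and all nonempty disjoint $A,B,C$.
\end{defi}

Equivalently, an invariant is a continuous function of simplices that is unchanged by isometries.

\begin{defi}
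Let $k:(0,\infty)\to\RR$ be continuous, and set $k(0)=0$; no continuity at zero is required. The \emph{edge sum} of $k$ is
\[
T_k(I)=-\tfrac12\sum_{i,j\in I}\Theta(I)_{ij}\,k(\Gamma_{ij}).
\]
For measures on $\EE$ we put $\ip\xi\eta_k=\sum_{v,w}\xi_v\eta_w\,k(|v-w|^2)$.
\end{defi}

We write $T_1,T_\gamma,T_{\gamma^2}$ for the edge sums of $k(\gamma)=1,\gamma,\gamma^2$. Since $\Theta(I)$ has zero row sums, $T_1(I)=\frac12\tr\Theta(I)$. Similarly $T_\gamma(I)=\tr(G^{-1}G)=|I|-1$, which is Foster's identity for electrical networks.

\begin{prop}\label{prop:examples}
The constants, $\mHR$, $\sigma^2$ and all edge sums are Markov valuations.
\end{prop}
\begin{proof}
If $A\perp_eB\mid C$, the residuals of $AB$ over $C$ have a block diagonal Gram matrix. Then \eqref{eq:block} gives the claim for $\mHR$, and also
\[
\Theta(ABC)+\Theta(C)=\Theta(AC)+\Theta(BC),
\]
as for Gaussian concentration matrices \citep[Chapter~5]{Lau}. Pairing this identity with the matrix $(k(\Gamma_{ij}))$ gives the claim for $T_k$. For $\sigma^2$, use \eqref{eq:radius} with $o\in C$.
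\end{proof}

\begin{ex}
In Example~\ref{ex:cycle}, the margin $124$ has conductance $1$ on the edges $12$ and $14$, and conductance $\frac12$ on $24$. Hence
\[
T_k(1234)=4k(\tfrac34),\qquad T_k(24)=k(1),\qquad T_k(124)=T_k(234)=2k(\tfrac34)+\tfrac12k(1),
\]
and $\delta_{T_k}(1,3\mid24)=0$ for every $k$.
\end{ex}

The main theorem says that Proposition~\ref{prop:examples} lists everything.

\begin{thm}\label{thm:main}
An invariant $F$ is a Markov valuation if and only if
\begin{equation}\label{eq:main}
F=c+\alpha\,\mHR+\beta\,\sigma^2+T_k
\end{equation}
for some $c,\alpha,\beta\in\RR$ and some continuous $k:(0,\infty)\to\RR$. These data are uniquely determined by $F$.
\end{thm}

\begin{remark}
On a pair with $\Gamma_{12}=\gamma$, the function \eqref{eq:main} takes the value
\begin{equation}\label{eq:pair}
c-\tfrac\alpha2\log\gamma+\tfrac\beta4\gamma+k(\gamma)/\gamma .
\end{equation}
So every continuous bivariate summary, such as the extremal correlation, extends to a Markov valuation that vanishes on single variables. By the theorem, its extensions form an affine plane, with coordinates $\alpha$ and $\beta$. By \eqref{eq:density}, those with $\beta=-\alpha/2$ are built from the value and the Hessian of $\log\lambda_I$ at the origin.
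\end{remark}

\begin{remark}
It matters that $F$ is defined in all dimensions. If there were a largest dimension $d$, we could add to $F$ any invariant on $\cD^d$ that vanishes on the hypersurfaces $\Theta_{ij}=0$.
\end{remark}

\section{Classification via affine dependencies}\label{sec:proof}

\subsection{The bilinear form of a valuation}
For a flat $H$, let $\cR(H)$ be the space of \emph{affine dependencies}, that is, of measures $\xi$ on $H$ with $\sum_v\xi_v\hat v=0$. A function on $H$ annihilates $\cR(H)$ exactly when it is affine. A function that is affine on every line is affine, so $\cR(H)$ is spanned by dependencies supported on lines.

For a basis $A$ of $H$ and $x\in\hat H$, let $x_A$ be the measure on $A$ whose weights are the coordinates of $x$ in the basis $(\hat a)_{a\in A}$. Every $\xi\in\cR(H)$ equals $\sum_v\xi_v([v]-\hat v_A)$. Hence the dependencies $[v]-\hat v_A$ also span $\cR(H)$.

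Two flats $H_1,H_2$ are \emph{skew} if $\hat H_1\cap\hat H_2=0$. For skew flats with bases $A,B$, call a finite set $W$ \emph{admissible} if it is disjoint from $AB$ and $ABW$ is a simplex. This does not depend on the bases, and the empty set is admissible. Given bases $A,A'$ of $H_1$ and $B,B'$ of $H_2$, put
\[
D(W)=F(ABW)-F(A'BW)-F(AB'W)+F(A'B'W).
\]

\begin{lemma}\label{lem:form}
Let $F$ be a Markov valuation. For each skew pair $H_1,H_2$ there is a unique bilinear form $L_F$ on $\cR(H_1)\times\cR(H_2)$ such that
\begin{equation}\label{eq:form}
D(W)=\sum_{a\in A,\,b\in B}\Theta(ABW)_{ab}\;L_F\big([a]-\hat a_{A'},\,[b]-\hat b_{B'}\big)
\end{equation}
for all bases and all admissible $W$. It is already determined by the nonempty $W$. These forms have the following properties.
\begin{enumerate}
\item[(L1)] On each skew pair, the form is given by a continuous kernel on $H_1\times H_2$.
\item[(L2)] Its value is unchanged by exchanging the two arguments, and by applying an isometry of $\EE$ to both.
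\item[(L3)] Its value is unchanged when $H_1,H_2$ are enlarged to another skew pair.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\theta(W)=\sum_{a\in A,\,b\in B}\Theta(ABW)_{ab}\,\hat a\otimes\hat b\ \in\hat H_1\otimes\hat H_2 .
\]
This is a component of the tensor \eqref{eq:tensor} for the decomposition $\hat H_1\oplus\hat H_2\oplus\operatorname{span}\{\hat w:w\in W\}$. So it does not depend on the bases $A,B$. If $W\neq\emptyset$ and $\theta(W)=0$, then $A\perp_eB\mid W$ for all choices of bases, and therefore $D(W)=0$.

\emph{Step 1: $D$ is a linear function of $\theta$.}
Let $W_1,W_2$ be admissible. Move $W_2$ by an isometry fixing $H_1\cup H_2$ pointwise, so that its residuals over $AB$ become orthogonal to those of $W_1$. Call the resulting union $W_1*W_2$. This is the usual conditionally independent gluing; compare \citet{Boe}. The valuation property and \eqref{eq:block} give
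\begin{equation}\label{eq:glue}
D(W_1*W_2)=D(W_1)+D(W_2)-D(\emptyset),\qquad \theta(W_1*W_2)=\theta(W_1)+\theta(W_2)-\theta(\emptyset).
\end{equation}

By \eqref{eq:block}, adding one point with foot weights $w$ and height $h$ adds $zz^\top$ to the $AB\times AB$ block of $\Theta$, where $z=w/h$. Any vector $z$ with positive sum can be realized in this way. For $t\in\RR$, take $z_a=1+t^2$, $z_b=t/(1+t^2)$ and all other entries zero. This adds $t\,\hat a\otimes\hat b$ to $\theta$. Gluing one such point for each pair $(a,b)$, we get nonempty sets $W_\tau$ with $\theta(W_\tau)=\tau$, depending continuously on $\tau\in\hat H_1\otimes\hat H_2$.

Given $W$, let $\tau=\theta(\emptyset)-\theta(W)$. Then $\theta(W*W_\tau)=0$, so $D(W*W_\tau)=0$ and $D(W)=D(\emptyset)-D(W_\tau)$. Hence $D(W)=\ell(\theta(W))$ for a continuous function $\ell$ on $\hat H_1\otimes\hat H_2$ with $\ell(0)=0$. By \eqref{eq:glue}, the map $\tau\mapsto\ell(\theta(\emptyset)+\tau)-\ell(\theta(\emptyset))$ is additive. So $\ell$ is affine, and thus linear. We write $\ell=\ell_{A,A';B,B'}$. From the definition of $D$,
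\begin{equation}\label{eq:cocycle}
\ell_{A,A'';B,B'}=\ell_{A,A';B,B'}+\ell_{A',A'';B,B'},
\end{equation}
and likewise in the second pair of bases. Evaluating $\ell$ at the tensors $\theta(W)$ for fixed sets $W$ shows that it depends continuously on the four bases.

\emph{Step 2: if $v\in A\cap A'$, then $\ell_{A,A';B,B'}(\hat v\otimes y)=0$ for all $y\in\hat H_2$.}
Choose $W$ with $\theta(W)=\hat v\otimes y$. Then $\Theta(ABW)_{A\setminus v,B}=0$, so
\[
F(ABW)=F(AW)+F(vBW)-F(vW).
\]
The same holds with $A'$ in place of $A$ and with $B'$ in place of $B$. Hence $D(W)=0$. The analogous statement holds for $w\in B\cap B'$.

\emph{Step 3: the kernel.}
Fix bases $A_0,B_0$. For $v\in H_1$ and $w\in H_2$, choose bases $A\ni v$ and $B\ni w$ and put
\[
K(v,w)=\ell_{A,A_0;B,B_0}(\hat v\otimes\hat w).
\]
By Step 2 and \eqref{eq:cocycle}, the choice of $A,B$ does not matter. Moving $v,w$ while keeping the other basis points fixed shows that $K$ is continuous. By linearity, $\ell_{A,A_0;B,B_0}(x\otimes y)=K(x_A,y_B)$. Then \eqref{eq:cocycle} gives
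\[
\ell_{A,A';B,B'}(x\otimes y)=K(x_A-x_{A'},\,y_B-y_{B'}).
\]
So the restriction $L_F$ of $K$ to $\cR(H_1)\times\cR(H_2)$ satisfies \eqref{eq:form} and (L1).

The block $\Theta(ABW)_{A,B}$ takes all values as $W$ ranges over nonempty admissible sets, and the dependencies in \eqref{eq:form} span as the bases vary. This proves uniqueness, and uniqueness implies (L2).

For (L3), extend $A,A'$ to bases of the larger first flat by a common set $U_1$, and extend $B,B'$ by a common set $U_2$. In \eqref{eq:form} for the larger pair, the terms with $a\in U_1$ or $b\in U_2$ vanish. Compare with \eqref{eq:form} for $H_1,H_2$ and the admissible set $U_1U_2W$. The left sides agree and the coefficients $\Theta_{ab}$ are arbitrary, so the two forms agree.
\end{proof}

The map $F\mapsto L_F$ is linear. For an affine dependency $\xi$, the number
\[
\pi(\xi)=\sum_v\xi_v|v-o|^2
\]
does not depend on $o\in\EE$.

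\begin{lemma}\label{lem:values}
We have $L_{T_k}(\xi,\eta)=-\ip\xi\eta_k$ and $L_{\sigma^2}(\xi,\eta)=\frac12\pi(\xi)\pi(\eta)$. The forms of $1$, $\mHR$, $T_1$ and $T_\gamma$ vanish.
\end{lemma}
\begin{proof}
Suppose that $F(S)=\sum_{v,w}\Theta(S)_{vw}K(v,w)$ on the four simplices in $D(W)$, with $K$ symmetric. By \eqref{eq:tensor}, $F(S)=\sum_iK((e_i)_S,(e_i)_S)$. Let $x^i\in\hat H_1$ and $y^i\in\hat H_2$ be the components of $e_i$. Then
\[
\theta(W)=\sum_ix^i\otimes y^i,\qquad D(W)=2\sum_iK(x^i_A-x^i_{A'},\,y^i_B-y^i_{B'}),
\]
so \eqref{eq:form} holds with $2K$. This applies to $T_k$, and by \eqref{eq:radius} with $o\in W$ it applies to $\sigma^2$.

Dependencies on skew flats have total mass zero and disjoint supports, so the form of $T_1$ vanishes. For $1$ and $T_\gamma=|I|-1$ we have $D=0$. Replacing $A$ by $A'$ multiplies the volume of $ABW$ by a factor that does not depend on $B$, so $D=0$ for $\mHR$ as well.
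\end{proof}

\subsection{Invariant forms}
The forms $\ip\cdot\cdot_k$ are analogous to the isotropic generalized covariances of \citet{Mat}. Our forms are not assumed positive and are defined only on skew pairs, so we classify them directly. We use the theorem of \citet{Fre}: if $f:\RR\to\RR$ is continuous and every $\Delta_sf$ is a polynomial of degree at most $n$, then $f$ is a polynomial of degree at most $n+1$.

\begin{lemma}\label{lem:classify}
Let $L$ be a family of bilinear forms on skew pairs satisfying \textup{(L1)--(L3)}. Then there are a continuous $k:(0,\infty)\to\RR$ and $b\in\RR$ such that
\[
L(\xi,\eta)=\ip\xi\eta_k+b\,\pi(\xi)\pi(\eta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: perpendicular lines.}
Take two skew lines with perpendicular directions, at squared distance $x>0$. Parametrize each by arc length, starting from the foot of the common perpendicular. Put
\[
\xi_s=\tfrac12[\sqrt s]+\tfrac12[-\sqrt s]-[0],\qquad \Psi(x;s,t)=L(\xi_s,\xi_t),
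\]
with $\xi_s$ on the first line and $\xi_t$ on the second. By (L2), $\Psi$ is well defined.

For $r>0$ consider the skew planes $\{(v,0,0)\}$ and $\{(0,w,\sqrt r)\}$ in $\RR^2\times\RR^2\times\RR$. Average a kernel from (L1) over $O(2)\times O(2)$. By (L2) the average still represents $L$. It has the form $K_r(|v|^2,|w|^2)$ with $K_r$ continuous. Restricting to lines at squared distances $s_0,t_0$ from the centres of the planes, we get from (L3)
\[
\Psi(r+s_0+t_0;s,t)=K_r(s_0+s,t_0+t)-K_r(s_0+s,t_0)-K_r(s_0,t_0+t)+K_r(s_0,t_0).
\]
Hence $\Psi$ is continuous. Moreover, as $\epsilon\downarrow0$, the function $\epsilon^{-2}\Psi(r+s_0+t_0;\epsilon,\epsilon)$ of $(s_0,t_0)\in(0,\infty)^2$ converges to $\partial_1\partial_2K_r$ in the sense of distributions.

Every test function on $(r,\infty)$ is obtained from one on the quadrant by integrating over the level sets of $r+s_0+t_0$. So $\epsilon^{-2}\Psi(\cdot\,;\epsilon,\epsilon)$ converges as a distribution on each $(r,\infty)$, and thus on $(0,\infty)$. Write the limit as $k''$ for a distribution $k$. Then $\partial_1\partial_2K_r=k''(r+s_0+t_0)$, and integration over a rectangle gives
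\begin{equation}\label{eq:Psi}
\Psi(\cdot\,;s,t)=\Delta_s\Delta_tk .
\end{equation}
Integrate \eqref{eq:Psi} in both $s$ and $t$ against a smooth probability density supported in $(1,2)$. The left side becomes a continuous function, and the right side becomes $k$ plus a smooth function. So $k$ is continuous.

By \eqref{eq:Psi}, the form $L'=L-\ip\cdot\cdot_k$ vanishes on the pairs $(\xi_s,\xi_t)$. It still satisfies (L1)--(L3). Each of the two lines can be reflected about its foot by an isometry that fixes the other pointwise. So $L'$ depends only on the even parts of its arguments. The even dependencies are spanned by the $\xi_s$. Therefore $L'$ vanishes on all perpendicular skew lines.

\emph{Step 2: projection onto a line.}
Let $H_2=\RR e$ with $|e|=1$, let $\eta\in\cR(H_2)$, and let $H_1$ be any flat skew to $H_2$. By (L1), $L'(\xi,\eta)=\sum_v\xi_v\varphi(v)$ for a continuous function $\varphi$ on $H_1$. Let $N$ be the space of directions of $H_1$ orthogonal to $e$, and let $P_N$ be the orthogonal projection onto $N$. By Step 1, $\varphi$ is affine on each line with direction in $N$.

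The isometry $v\mapsto v-2P_Nv$ preserves $H_1$ and fixes $H_2$ pointwise. So we may replace $\varphi$ by
\[
\tfrac12\big(\varphi(v)+\varphi(v-2P_Nv)\big)=\varphi(v-P_Nv),
\]
which on $H_1$ is a function of $\ip ve$. Thus, for $\xi\in\cR(H_1)$, the value $L'(\xi,\eta)$ depends only on the image $\bar\xi\in\cR(\RR)$ of $\xi$ under $v\mapsto\ip ve$.

This dependence is the same for all $H_1$. Indeed, choose orthonormal vectors $n_1,n_2$ orthogonal to the linear span of $H_1\cup H_2$. The line $t\mapsto te+tn_1+n_2$ and $H_1$ span a flat that is skew to $H_2$. So we may replace $\xi$ by the copy of $\bar\xi$ on this line, and by (L2) the choice of $n_1,n_2$ is irrelevant. We obtain a bilinear form $M$ on $\cR(\RR)\times\cR(\RR)$, given by a continuous kernel, with
\begin{equation}\label{eq:M}
L'(\xi,\eta)=M(\bar\xi,\eta).
\end{equation}
By (L2), the same $M$ serves for every line $H_2$ with an arc-length parametrization.

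\emph{Step 3: the form $M$.}
Take skew lines $s\mapsto o_1+se_1$ and $t\mapsto o_2+te_2$ with unit directions satisfying $\ip{e_1}{e_2}=\frac12$. The numbers $p=\ip{o_1-o_2}{e_2}$ and $q=\ip{o_2-o_1}{e_1}$ can be chosen freely. Symmetry and \eqref{eq:M} give
\begin{equation}\label{eq:Msym}
M(p+\xi/2,\eta)=M(q+\eta/2,\xi)\qquad(\xi,\eta\in\cR(\RR)),
\end{equation}
where $p+\xi/2$ denotes the image of $\xi$ under $s\mapsto p+s/2$. The right side does not involve $p$. So the differences of a continuous function representing $M(\cdot,\eta)$ are affine, and that function is a polynomial of degree at most two. Thus $M(\xi,\eta)=\pi(\xi)\mu(\eta)$ for a linear functional $\mu$. By \eqref{eq:Msym}, $\mu=b'\pi$ for some $b'\in\RR$.

For $\eta$ supported on $\RR e$, equation \eqref{eq:M} now reads
\[
L'(\xi,\eta)=b'\sum_{v,w}\xi_v\eta_w\ip vw^2=\frac{b'}4\sum_{v,w}\xi_v\eta_w|v-w|^4-\frac{b'}2\,\pi(\xi)\pi(\eta).
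\]
The second equality follows by expanding $|v-w|^4$ and dropping the terms that are affine in $v$ or in $w$. The last expression is invariant under isometries. So it is valid for $\eta$ on any line, and by linearity for all $\eta$. Adding $b'\gamma^2/4$ to $k(\gamma)$ completes the proof.
\end{proof}

\subsection{Valuations with vanishing form}

\begin{lemma}\label{lem:kernel}
A Markov valuation $F$ with $L_F=0$ is a linear combination of $1$, $\mHR$, $T_1$ and $T_\gamma$.
\end{lemma}

\begin{proof}
Subtract a constant so that $F$ vanishes on single points. Let $\phi(\gamma)$ be its value on a pair at squared distance $\gamma$, and put $g(u\mid A)=F(Au)-F(A)$. If the foot of $u$ over $A$ lies in the affine hull of $C\subseteq A$, the valuation property gives
\begin{equation}\label{eq:face}
g(u\mid A)=g(u\mid C).
\end{equation}

\emph{Step 1: change of basis.}
Let $A,A'$ be bases of a flat $H$ of positive dimension. For $u\notin H$ with foot $f$ and height $h$, write
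\[
\hat u/h=x+n,\qquad x=\hat f/h\in\hat H,
\]
where $n$ is a unit normal to $H$. The vector $x$ ranges over the open half-space of $\hat H$ with positive last coordinate. By isometry invariance, $g(u\mid A)-g(u\mid A')=E(x)$ for a continuous function $E$. We claim that $E$ is a quadratic form.

Take $B=\{u_1,u_2\}$ with arbitrary $x_1,x_2$ and with $n_1\perp n_2$. Then $u_1\perp_eu_2\mid A$ and $u_1\perp_eu_2\mid A'$, so
\[
F(AB)-F(A'B)=F(A)-F(A')+E(x_1)+E(x_2).
\]
Since $D(\emptyset)=0$, the left side depends on $B$ only through the line it spans. Apply a small $2\times2$ rotation matrix to the pair $(x_1+n_1,\,x_2+n_2)$. The result describes another basis of that line, again with orthonormal normals. So $E(x_1)+E(x_2)$ is unchanged by small rotations of the pair $(x_1,x_2)$, as in Maxwell's characterization of the normal law. In the sense of distributions,
\[
\ip{x_2}{\nabla E(x_1)}=\ip{x_1}{\nabla E(x_2)}.
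\]
Integrate against a test function of $x_2$, whose first moment can be any vector of $\hat H$. This shows that every directional derivative of $E$ is a linear form. Hence $E$ is a quadratic form plus a constant.

If $A,A'$ share a point $v$, then $E$ vanishes on the ray through $\hat v$ by \eqref{eq:face}, so the constant is zero. Any two bases are connected by exchanges of single points, which proves the claim.

Now define
\[
R_A(f)=h^2\big(g(u\mid A)-\phi(h^2)\big).
\]
If we choose $A'\ni f$, then \eqref{eq:face} shows that the right side equals $h^2E(\hat f/h)=E(\hat f)$. So it does not depend on $h$. The function $R_A$ is continuous on $H$ and vanishes on $A$. For any two bases, $R_A-R_{A'}$ is a polynomial of degree at most two.

\emph{Step 2: triangles.}
Let $A=\{a,b\}$. Comparing $A$ with its translates along its line shows that all differences of $R_A$ have degree at most two. So $R_A$ is a polynomial of degree at most three. It is symmetric about the midpoint of $A$ and vanishes at $a$ and $b$. Hence, in barycentric coordinates,
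\[
R_A(f)=\kappa(|a-b|^2)\,w_aw_b
\]
for some function $\kappa$.

Consider a triangle $oab$, and put $s=|a-o|^2$, $t=|b-o|^2$, $y=\ip{a-o}{b-o}$ and $Z=st-y^2$. Any values with $s,t,Z>0$ can occur. The foot of $b$ over $oa$ has $w_a=y/s$, and its squared height is $Z/s$. Therefore
\begin{equation}\label{eq:triangle}
F(oab)=\phi(s)+\phi(Z/s)+\kappa(s)\,\frac{y(s-y)}{sZ}.
\end{equation}
This must be symmetric in $s$ and $t$. Its odd part in $y$ is $\kappa(s)y/Z$, so $\kappa$ is constant.

For $T_1$, formula \eqref{eq:block} gives $g(u\mid ab)=(1-w_aw_b)/h^2$, so that $\kappa=-1$. After adding a multiple of $T_1$ to $F$, we may thus assume $\kappa=0$. With $\nu=Z/(st)$, symmetry of \eqref{eq:triangle} becomes
\[
\phi(\nu t)-\phi(t)=\phi(\nu s)-\phi(s)\qquad(s,t>0,\ 0<\nu\le1).
\]
By continuity, $\phi$ is an affine function of the logarithm. The valuations $\mHR$ and $T_\gamma$ have $g=-\log h$ and $g=1$. After subtracting multiples of them, we have $\phi=0$ and $\kappa=0$. By Lemma~\ref{lem:values}, these changes preserve $L_F=0$.

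\emph{Step 3: all simplices.}
Let $A$ be a basis of a flat $H$ of positive dimension, and take any line in $H$. Choose a basis $A'$ containing two points of this line. By \eqref{eq:face} and Step 2, $R_{A'}$ vanishes on the line. So $R_A$ is a polynomial of degree at most two on every line, and hence on $H$.

Write $R_A$ as a quadratic form in the barycentric coordinates of $A$. It vanishes on the line through any two points of $A$, so all its coefficients are zero. Thus $g=0$, and $F=0$ by induction on the number of points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functions \eqref{eq:main} are Markov valuations by Proposition~\ref{prop:examples}. Conversely, let $F$ be a Markov valuation. By Lemmas~\ref{lem:form}--\ref{lem:classify}, there are $k$ and $\beta$ such that $F-T_k-\beta\sigma^2$ has vanishing form. Lemma~\ref{lem:kernel} then gives \eqref{eq:main}, since $T_1$ and $T_\gamma$ are edge sums.

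For uniqueness, suppose that \eqref{eq:main} vanishes identically. Single points give $c=0$, and \eqref{eq:pair} gives $k(\gamma)/\gamma=\frac\alpha2\log\gamma-\frac\beta4\gamma$. An equilateral triangle with squared side $\gamma$ has
\[
\mHR=-\tfrac12\log(3\gamma^2/4),\qquad\sigma^2=\gamma/3,\qquad T_k=2k(\gamma)/\gamma.
\]
Hence $\frac\alpha2\log\frac43-\frac\beta6\gamma=0$ for all $\gamma>0$. So $\alpha=\beta=0$ and $k=0$.
\end{proof}

\section{Characterizations of \texorpdfstring{$\mHR$ and $\sigma^2$}{the two modular functions}}\label{sec:char}

\subsection{Extremal conditional independence}
Although there are many Markov valuations, essentially only one of them detects conditional independence.

\begin{thm}\label{thm:unique}
For an invariant $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] For all H\"usler--Reiss vectors, $\delta_F(A,B\mid C)=0$ if and only if $A\perp_eB\mid C$.
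\item[(ii)] $F$ is a Markov valuation, and for all EMTP$_2$ H\"usler--Reiss vectors, $\delta_F(A,B\mid C)=0$ implies $A\perp_eB\mid C$.
\item[(iii)] $F(I)=c+c'|I|+\alpha\,\mHR(I)$ with $c,c'\in\RR$ and $\alpha\ne0$.
\end{enumerate}
Moreover, a Markov valuation satisfies $\delta_F\ge0$ for all EMTP$_2$ H\"usler--Reiss vectors if and only if it equals $c+c'|I|+\alpha\,\mHR(I)$ with $\alpha\ge0$.
\end{thm}

\begin{proof}
By \eqref{eq:DER} and its equality case, (iii) implies (i). Clearly (i) implies (ii).

Assume (ii). On an index set $abC$, the EMTP$_2$ precision matrices with $\Theta_{ab}<0$ form a convex set. On this set $\delta_F(a,b\mid C)$ is continuous and nonzero, so it has one sign. Attaching a leaf to a vertex of $C$, and adding it to $C$, does not change $\delta_F(a,b\mid C)$. So the sign is the same in every dimension. After replacing $F$ by $-F$ if necessary,
\begin{equation}\label{eq:super}
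\delta_F(a,b\mid C)\ge0\quad\text{for all EMTP$_2$ distributions on }abC.
\end{equation}
It remains to show that a Markov valuation satisfying \eqref{eq:super} equals $c+c'|I|+\alpha\,\mHR$. The conditions on $\alpha$ in both assertions then follow from \eqref{eq:DER}.

Write $F$ as in \eqref{eq:main}. Let $\rho$ be the cosine of the angle between the residuals of $a$ and $b$ over $C$. Fix $o\in C$ and put $\pi_a=\sum_ix^a_i\Gamma_{io}$, and similarly $\pi_b$. By \eqref{eq:radius} and \eqref{eq:block},
\begin{equation}\label{eq:first}
\delta_F(a,b\mid C)=\frac{\rho}{h_ah_b}\Big(\ip{x^a}{x^b}_k-\frac\beta2\pi_a\pi_b\Big)+O(\rho^2),
\end{equation}
locally uniformly in $\Gamma$. Start with a connected graph in which $a,b$ are not adjacent, and add the edge $ab$ with a conductance tending to zero. Then $\rho\downarrow0$. So \eqref{eq:super} gives, for the original graph,
\begin{equation}\label{eq:nec}
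\ip{x^a}{x^b}_k\ge\frac\beta2\pi_a\pi_b .
\end{equation}
Here $x^a$ is row $a$ of $\Theta$ divided by $\Theta_{aa}$, and similarly for $b$.

Put $\tilde k(\gamma)=k(\gamma)-\beta\gamma^2/4$. Suppose that $b$ is a leaf, joined to $o$ by an edge of length $t$. Then $x^b=[b]-[o]$, and $\Gamma_{ij}=\Gamma_{io}+\Gamma_{jo}$ for $i\ne b$ and $j\in\{b,o\}$. Hence $\sum_{i,j}x^a_ix^b_j\Gamma_{ij}^2=2\pi_a\pi_b$, and \eqref{eq:nec} becomes
\[
\sum_ix^a_i\,\Delta_t\tilde k(\Gamma_{io})\ge0 .
\]
We apply this to two trees.

In the first tree, $a$ is a leaf with an edge of length $s$, and its neighbour is joined to $o$ by an edge of length $r$. This gives $\Delta_s\Delta_t\tilde k(r)\ge0$. In the second tree, $a$ is joined to $o$ by an edge of length $r$, and to $n$ leaves by edges of length $s$. As $n\to\infty$, the total weight of these leaves in $x^a$ tends to $-1$, and we get $\Delta_s\Delta_t\tilde k(r)\le0$.

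Since $r,s,t>0$ are arbitrary, $\tilde k$ is affine on $(0,\infty)$. After renaming constants,
\[
F=c+c'|I|+\alpha\,\mHR+\beta_0T_1+\beta U,\qquad U=\sigma^2+\tfrac14T_{\gamma^2}.
\]
Replacing $\Gamma$ by $t\Gamma$ multiplies $\delta_{\mHR}$, $\delta_{T_1}$ and $\delta_U$ by $1$, $t^{-1}$ and $t$. Letting $t\to0$ and $t\to\infty$, we see that $\beta_0T_1$ and $\beta U$ each satisfy \eqref{eq:super}, and hence \eqref{eq:nec}. Three graphs with unit conductances now finish the proof.

On the path $o-a-b$ with $C=\{o\}$, we have $\delta_{T_1}=2-1-\frac12>0$ and $\delta_U=1-\frac12-1<0$. So $\beta_0\ge0$ and $\beta\le0$. On the path $a-o-b$, condition \eqref{eq:nec} for $\beta_0T_1$ reads $-\beta_0\ge0$. In Example~\ref{ex:cycle} with $a=1$ and $b=3$, we have $\pi_a=\pi_b=\frac14$ and
\[
\sum_{i,j}x^a_ix^b_j\Gamma_{ij}^2=1-2\cdot\tfrac9{16}+\tfrac12=\tfrac38 .
\]
So \eqref{eq:nec} for $\beta U$ reads $3\beta/32\ge\beta/32$. Therefore $\beta_0=\beta=0$.
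\end{proof}

\begin{remark}
On the smaller class where EMTP$_2$ and $\p>0$ both hold, $\sigma^2$ gives a second criterion \citep[Theorem~4.4]{DER}. Theorem~\ref{thm:unique} shows that any second criterion given by a Markov valuation needs some hypothesis beyond EMTP$_2$. We do not determine which edge sums give criteria on this smaller class.
\end{remark}

\subsection{Boundedness on the elliptope}
\citet{DER} define the H\"usler--Reiss elliptope as $\mathcal F_d=\{\Gamma\in\cD^d:\sigma^2(\Gamma)\le1\}$. It contains simplices of arbitrarily small height, and this singles out $\sigma^2$.

\begin{prop}\label{prop:sigma}
A Markov valuation is bounded on $t\mathcal F_4$ for every $t>0$ if and only if it equals $c+c'|I|+\beta\,\sigma^2(I)$ for some $c,c',\beta\in\RR$.
\end{prop}
\begin{proof}
These functions are clearly bounded. Conversely, write $F$ as in \eqref{eq:main}. Let $C$ consist of three vertices of a rectangle with squared sides $r,s$. Let $u$ approach the fourth vertex from outside the plane, along a sphere whose equator is the circumcircle of the rectangle. Then $\sigma^2(Cu)=\sigma^2(C)$, and the height $h$ of $u$ tends to zero. By \eqref{eq:block},
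\[
h^2\big(F(Cu)-F(C)\big)=-\alpha h^2\log h-\tfrac12\ip{x^u}{x^u}_k\ \longrightarrow\ 2\big(k(r)+k(s)-k(r+s)\big).
\]
By boundedness the limit is zero, so $k$ is linear. Then $F(Cu)$ equals $-\alpha\log h$ plus a constant, so $\alpha=0$.
\end{proof}

\section{Markov valuations of Gaussian distributions}\label{sec:gauss}

\begin{defi}
A \emph{Gaussian invariant} is a continuous, permutation-invariant function $F$ on positive definite covariance matrices $\Sigma$ of all sizes, with $F(\emptyset)=0$. It is a \emph{Gaussian Markov valuation} if $\delta_F(A,B\mid C)=0$ whenever $A$ and $B$ are conditionally independent given $C$. Here $C$ may be empty.

A matrix function $K=K(\Sigma)$ is \emph{local} if $K_{ii}=k_1(\Sigma_{ii})$ and $K_{ij}=k_2(\Sigma_{ii},\Sigma_{jj},\Sigma_{ij})$ for $i\ne j$, where $k_1,k_2$ are continuous and $k_2$ is symmetric in its first two arguments.
\end{defi}

For example, $K_{ij}=\frac12(\psi(\Sigma_{ii})+\psi(\Sigma_{jj}))\Sigma_{ij}$ is local for continuous $\psi$, and it satisfies
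\begin{equation}\label{eq:sum}
\tr(\Sigma^{-1}K)=\sum_i\psi(\Sigma_{ii}).
\end{equation}
The next theorem says that every Gaussian Markov valuation has the shape of a log-likelihood, with a local matrix in place of the sample covariance. There is no separate term corresponding to $\sigma^2$.

\begin{thm}\label{thm:gauss}
The Gaussian Markov valuations are exactly the functions
\[
F(\Sigma)=\alpha\log\det\Sigma+\tr\big(\Sigma^{-1}K(\Sigma)\big)
\]
with $\alpha\in\RR$ and $K$ local.
\end{thm}

\begin{proof}
Regard $\Sigma$ as the Gram matrix of linearly independent vectors in $\EE$. Replace flats by linear subspaces, isometries by linear isometries, $\hat v$ by $v$, and $\Theta$ by $\Sigma^{-1}$. Measures and kernels live on nonzero vectors, and foot weights are unconstrained. Then \eqref{eq:tensor} and \eqref{eq:block} remain valid, with $-\frac12\log\det\Sigma$ in place of $\mHR$.

As in Proposition~\ref{prop:examples}, the stated functions are valuations. The proof of Lemma~\ref{lem:form} applies without change. As in Lemma~\ref{lem:values}, the form of $\tr(\Sigma^{-1}K)$ is given by the kernel $2k_2$. In particular it vanishes for diagonal $K$ and for \eqref{eq:sum}. Now let $F$ be any Gaussian Markov valuation.

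\emph{Step 1: the form $L_F$.}
For $j\ge1$ put $n=2^j$ and $\rho=1-2^{-j}$. Let $\mathcal P_j$ be the skew pair
\[
\{(v,0):v\in\RR^n\},\qquad\{(\rho w,\sqrt{1-\rho^2}\,w):w\in\RR^n\}.
\]
Average a kernel for $L_F$ over the diagonal action of $O(n)$. This gives a kernel $k^{(j)}$ on $\mathcal P_j$ that is a continuous function of the Gram matrix of its two arguments. It is defined for all Gram matrices with correlation in $[-\rho,\rho]$.

Any skew pair has orthonormal bases $(a_i),(b_i)$ with $\ip{a_i}{b_i}=\rho_i\in[0,1)$ and all other cross products zero. It embeds isometrically in $\mathcal P_j$ if $\rho\ge\max_i\rho_i$ and both dimensions are at most $n/2$. To see this, choose unit vectors $v_i,w_i$ with $\ip{v_i}{w_i}=\rho_i/\rho$ in mutually orthogonal planes of $\RR^n$. In particular $\mathcal P_j$ embeds in $\mathcal P_{j+1}$.

By (L2) and (L3), the kernel $k^{(j+1)}-k^{(j)}$ annihilates all pairs of dependencies on $\mathcal P_j$. Applying it to $[v]-v_A$ and $[w]-w_B$, for fixed bases $A,B$, shows that it equals $\ip v{p(w)}+\ip{q(v)}w$ with continuous $p,q$. After averaging over $O(n)$, the maps $p,q$ are equivariant, hence radial. So the difference has the form
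\[
\Sigma_{12}\big(q_0(\Sigma_{11})+p_0(\Sigma_{22})\big).
\]
Such a kernel is defined for all Gram matrices and annihilates all pairs of dependencies. We may therefore correct the $k^{(j)}$ successively so that each extends the previous one.

This gives one continuous function of the Gram matrix that represents $L_F$ on all skew pairs. By (L2) we may symmetrize it. After subtracting a function $\tr(\Sigma^{-1}K)$, we have $L_F=0$.

\emph{Step 2: reduction to correlation matrices.}
Let $A,A'$ be bases of a subspace $H$. For $u\notin H$ with height $h$, write $u/h=x+n$ with $x\in H$ and $n\perp H$. Since $D(\emptyset)=0$, the difference $g(u\mid A)-g(u\mid A')$ is unchanged by rescaling $u$. So it is a continuous function $E(x)$ on $H$. The rotation argument of Lemma~\ref{lem:kernel} shows that $E$ is a quadratic form plus a constant. The constant is $E(0)=0$, because $x=0$ means that $u$ is independent of $H$.

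For $A=\{a\}$ and $A'=\{a^\circ\}$ with $a^\circ=a/|a|$, this gives $E(x)=\psi(|a|^2)|x|^2$ with $\psi$ continuous. Consider a linearly independent set $aB$. Both $F(aB)-F(a^\circ B)$ and $\Theta(aB)_{aa}$ depend on $B$ only through its span. So we may assume that $B$ has orthonormal residuals over $a$. Then \eqref{eq:block} gives $\Sigma_{aa}\Theta_{aa}=1+\sum_{u\in B}|x_u|^2$, and hence
\[
F(aB)-F(a^\circ B)=F(a)-F(a^\circ)+\psi(\Sigma_{aa})(\Sigma_{aa}\Theta_{aa}-1).
\]
The products $\Sigma_{aa}\Theta_{aa}$ are unchanged by rescaling the vectors. Normalize the vectors one at a time, and let $R$ be the correlation matrix. We find that $F(\Sigma)-F(R)$ is a function \eqref{eq:sum} plus a function $\tr(\Sigma^{-1}K)$ with $K$ local and diagonal. We may thus assume that $F$ depends only on $R$, vanishes on single variables, and has $L_F=0$.

\emph{Step 3: correlation matrices.}
For $A=\{a\}$ and $A'=\{-a\}$, isometry invariance makes the quadratic form $E$ odd, hence zero. So the value of $F$ on a pair with correlation $r$ can be written as $\phi(1-r^2)$, with $\phi(1)=0$. For a basis $A$ of unit vectors of $H$, put
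\[
Q_A(x)=g(u\mid A)-\phi\big(1/(1+|x|^2)\big).
\]
By \eqref{eq:face}, $Q_A$ vanishes on the lines $\RR a$, $a\in A$. Each difference $Q_A-Q_{A'}$ is a quadratic form. Choosing $A'$ to meet a given line shows that $Q_A$ is homogeneous of degree two. Averaging $Q_A-Q_{OA}$ over the orthogonal maps $O$ of $H$ then shows that $Q_A$ is a multiple of $|x|^2$ plus a quadratic form. So $Q_A$ is a quadratic form. By \eqref{eq:face}, in the coordinates of $A$,
\[
Q_A(x)=\sum_{\{a,b\}\subseteq A}\kappa(\ip ab)\,x_ax_b
\]
for a single function $\kappa$ on $(-1,1)$.

Take three variables with correlations $r_{oa}=s$, $r_{ob}=t$ and $r_{ab}=st+y$. Put $Z=(1-s^2)(1-t^2)-y^2$. Regressing $b$ on $oa$ gives
\[
F(oab)=\phi(1-s^2)+\phi\Big(\frac Z{1-s^2}\Big)+\kappa(s)\,\frac yZ\Big(t-\frac{sy}{1-s^2}\Big).
\]
Symmetry of the odd part in $y$ gives $t\kappa(s)=s\kappa(t)$, so $\kappa$ is linear. The valuation $\tr R^{-1}-|I|$ is of the required type and has vanishing form. By \eqref{eq:block} it has $g=|x|^2+\sum_ax_a^2$, so that $\kappa(r)=-2r$. Adding a multiple of it, we may assume $\kappa=0$.

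Symmetry now gives $\phi(\nu q)-\phi(q)=\phi(\nu)$ for all $\nu,q\in(0,1]$. Hence $\phi=\alpha\log$ and $F=\alpha\log\det R$. By \eqref{eq:sum}, this has the required form.
\end{proof}

\begin{cor}
Modularity of a Gaussian invariant $F$ is equivalent to conditional independence if and only if $F=\alpha\log\det\Sigma+\sum_i\psi(\Sigma_{ii})$ with $\alpha\ne0$ and $\psi$ continuous.
\end{cor}
\begin{proof}
These functions have the stated property, because $\delta_F$ is $-2\alpha$ times the conditional mutual information. Conversely, write $F$ as in Theorem~\ref{thm:gauss}. After subtracting a function \eqref{eq:sum}, we may assume that $K$ has zero diagonal.

For $|A|=2$ and $|B|=1$, conditional independence defines a linear subspace of codimension two in the cone of precision matrices. Its complement is connected, so $\delta_F$ has one sign there. Taking one variable of $A$ independent of all others, we see that $\delta_F(a,b\mid C)$ does not change sign. As in \eqref{eq:first},
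\[
\delta_F(a,b\mid C)=-\frac{2\rho}{h_ah_b}K(x^a,x^b)+O(\rho^2).
\]
Hence $K(x^a,x^b)=0$ whenever $\rho=0$.

Write $K_{ij}=(\Sigma_{ii}\Sigma_{jj})^{1/2}\,\omega(r_{ij};\Sigma_{ii},\Sigma_{jj})$. For $|C|=1$ the condition reads
\[
\omega(rr';s,t)=r'\omega(r;s,u)+r\,\omega(r';u,t).
\]
Setting $r=r'$ and $s=t$ shows that $\omega(r;s,u)$ does not depend on $u$, and by symmetry it does not depend on $s$ either. The equation then gives $\omega(r)=c\,r\log|r|$. Finally, let $C$ consist of two independent variables, each having correlation $\frac12$ with $a$ and with $b$, and let $r_{ab}=\frac12$. Then $\rho=0$, and the condition reads $-\omega(\frac12)=0$. So $K=0$, and clearly $\alpha\ne0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Acz\'el et~al.(1974)]{AFN}
Acz\'el, J., B. Forte, and C.~T. Ng (1974). Why the Shannon and Hartley entropies are `natural'. \emph{Adv. Appl. Probab.} 6, 131--146.

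\bibitem[Am\'endola et~al.(2026)]{ACGR}
Am\'endola, C., J.~I. Coons, A. Grosdos, and F. R\"ottger (2026). Algebraic statistics of H\"usler--Reiss graphical models in multivariate extremes. arXiv:2603.02191.

\bibitem[Boege(2022)]{Boe}
Boege, T. (2022). Selfadhesivity in Gaussian conditional independence structures. arXiv:2205.07667.

\bibitem[Devriendt(2022)]{Dev}
Devriendt, K. (2022). \emph{Graph geometry from effective resistances}. DPhil thesis, University of Oxford.

\bibitem[Devriendt et~al.(2026)]{DER}
Devriendt, K., I. Echave-Sustaeta Rodr\'iguez, and F. R\"ottger (2026). Extremal conditional independence for H\"usler--Reiss distributions via modular functions. arXiv:2601.21931.

\bibitem[Engelke and Hitz(2020)]{EH}
Engelke, S. and A.~S. Hitz (2020). Graphical models for extremes. \emph{J. R. Stat. Soc. Ser. B} 82, 871--932.

\bibitem[Fiedler(2011)]{Fie}
Fiedler, M. (2011). \emph{Matrices and Graphs in Geometry}. Cambridge University Press.

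\bibitem[Fr\'echet(1909)]{Fre}
Fr\'echet, M. (1909). Une d\'efinition fonctionnelle des polyn\^omes. \emph{Nouv. Ann. Math. (4)} 9, 145--162.

\bibitem[Geiger and Heckerman(2002)]{GH}
Geiger, D. and D. Heckerman (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. \emph{Ann. Statist.} 30, 1412--1440.

\bibitem[Hadwiger(1957)]{Had}
Hadwiger, H. (1957). \emph{Vorlesungen \"uber Inhalt, Oberfl\"ache und Isoperimetrie}. Springer.

\bibitem[Hentschel et~al.(2025)]{HES}
Hentschel, M., S. Engelke, and J. Segers (2025). Statistical inference for H\"usler--Reiss graphical models through matrix completions. \emph{J. Amer. Statist. Assoc.} 120, 909--921.

\bibitem[H\"usler and Reiss(1989)]{HR}
H\"usler, J. and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.

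\bibitem[Lauritzen(1996)]{Lau}
Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.

\bibitem[Matheron(1973)]{Mat}
Matheron, G. (1973). The intrinsic random functions and their applications. \emph{Adv. Appl. Probab.} 5, 439--468.

\bibitem[R\"ottger et~al.(2023)]{REZ}
R\"ottger, F., S. Engelke, and P. Zwiernik (2023). Total positivity in multivariate extremes. \emph{Ann. Statist.} 51, 962--1004.

\bibitem[Studen\'y(2005)]{Stu}
Studen\'y, M. (2005). \emph{Probabilistic Conditional Independence Structures}. Springer.

\bibitem[Vigneaux(2021)]{Vig}
Vigneaux, J.~P. (2021). Information cohomology of classical vector-valued observables. arXiv:2107.04377.

\bibitem[Wang(2026)]{Wang}
Wang, G. (2026). Principal minors of effective-resistance matrices and local resistance radii. arXiv:2606.18061.

\end{thebibliography}
\end{document}
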